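# Tail Exponents of Conditional Guesswork with Random Linear Side-Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the number of guesses needed to find a length-$n$ sequence over a finite real alphabet after seeing about $\alpha n$ linear measurements of it in Gaussian noise. The measurement matrix is known to the guesser and has i.i.d. centered entries with all moments finite, and probabilities are averaged over it. For an arbitrary source, we show that the upper tail of the guesswork is, on the exponential scale, the largest of a one-parameter family of shifted tails with element-wise side-information. For i.i.d. sources, we determine both tail exponents. The upper exponent is a single-letter expression that can be non-convex, in which case it is not the Legendre transform of the moment exponents. The lower exponent is given by a Parisi-type variational formula. We apply the results to passwords that leak through noisy Hamming distances.

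## 1 Introduction

A guesser who looks for a random sequence $\mathbf X$ by testing one candidate at a time should try the candidates in order of decreasing posterior probability. The number $G$ of tests is the guesswork, introduced by Massey [Mas94]. Arikan [Ari96] related its moments to conditional Rényi entropy. Its lower tail is the probability that an attacker succeeds before being locked out. Its upper tail is the probability that a search exceeds its budget.

Christiansen and Duffy [CD13] proved a large-deviations principle for guesswork, and Li [Li18] extended it to side-information. Both assume a smooth scaled cumulant generating function. Beirami et al. [BCCDM19] found explicit exponents for i.i.d. sources. Girish, Motter and Telatar [GMT26] found them with element-wise side-information, and pointed out that the smoothness assumption is difficult to check beyond the i.i.d. setting. Guessing within a coset of a linear code is studied in [Tav26].

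Many observations mix all the symbols of $\mathbf X$. The standard model is $\mathbf Y=B\mathbf X+\mathbf Z$ with a random matrix $B$. It describes compressed sensing, randomly spread multiple access and Hamming-distance leakage. Here types no longer determine the guessing order. For i.i.d. sources, the conditional entropy was predicted by Tanaka [Tan02] and by Guo and Verdú [GV05], and the prediction was proved in [KM10, RP16, BMDK20]. This gives the typical value of $\ln G$. To our knowledge, neither tail exponent was known.

In this paper, we determine these exponents. Let there be $m\sim\alpha n$ measurements, with total signal-to-noise ratio $\gamma$ per symbol. Let $G_s$ be the guesswork when each symbol is instead seen separately through a Gaussian channel with signal-to-noise ratio $s$, and put
$$c(r)=\tfrac12(r-1-\ln r).$$
Theorem 1 shows that, for every source on a fixed finite alphabet,
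$$\Pr\{G>L\}\approx\sup_{0<r\le1}\Pr\{G_{\gamma r}>Le^{mc(r)}\}$$
on the exponential scale. For i.i.d. sources, Theorem 2 turns this into a single-letter exponent. That exponent can be non-convex (Proposition 3), so the smoothness assumption above fails in this model. Theorem 3 gives the lower-tail exponent for i.i.d. sources.

The different forms of the two tails parallel Talagrand's results on moments of the Sherrington–Kirkpatrick partition function [Tal07]. Hierarchical formulas for estimation in the linear model were derived heuristically in [BMS19], and the typical free energy of the related Ising perceptron is determined in [Ope26]. We use several ideas from this literature: interpolation [Gue03, KM10], adding one measurement at a time [RP16], barycenters of many samples [CPS23], the cavity scheme of [ASS03], and Panchenko's ultrametricity theorem [Pan13].

## 2 Preliminaries

### 2.1 Notation

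Logarithms are natural. The alphabet $\mathcal X\subset[-1,1]$ is finite with $|\mathcal X|\ge2$. A *source* is any distribution $P$ on $\mathcal X^n$. We write $\phi_d$ for the standard Gaussian density on $\mathbb R^d$, and $\phi=\phi_1$.

Fix $\alpha,\gamma>0$ and let $m/n\to\alpha$. Let $A$ be an $m\times n$ matrix whose entries are i.i.d. from a fixed law with mean $0$, variance $1$ and all moments finite. The guesser sees $B=\sqrt{\gamma/m}\,A$ and
$$\mathbf Y=B\mathbf X+\mathbf Z,$$
where $\mathbf X\sim P$, $A$ and $\mathbf Z\sim N(0,I_m)$ are independent. The optimal guesswork is $G$. The optimal guesswork given $\sqrt s\,\mathbf X+N(0,I_n)$ is $G_s$.

Implied constants may depend on the model and on parameters fixed before $n\to\infty$, but not on the source. We often use
$$\tfrac12\ln(1+\chi)\le\tfrac12r\chi+c(r),\qquad \chi\ge0,\ r>0.\tag{1}$$

### 2.2 Guessing and moments

For $\rho>-1$, we always write $a=1+\rho$ and $\lambda=1/a$. For side-information with density $p(y|x)$, let
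$$M=\mathbb E\int\mathcal Z^a\,dy,\qquad \mathcal Z=\sum_x\big(P(x)p(y|x)\big)^\lambda,$$
where the expectation is over the matrix, if there is one. The corresponding guesswork satisfies
$$|\ln\mathbb EG^\rho-\ln M|\le|\rho|\ln(1+n\ln|\mathcal X|).\tag{2}$$
For $\rho\ge0$ this is Arikan's inequality. For $\rho<0$ it follows in the same way, from Hölder's inequality and the bound $G(x|y)\le\mathcal Z/(P(x)p(y|x))^\lambda$.

More generally, a *system* is a countable family of nonnegative weights $\omega_\sigma$ that depend on a *disorder*, such as $(B,y)$, carrying a $\sigma$-finite measure. We put $\mathcal Z=\sum_\sigma\omega_\sigma$ and $M=\int\mathcal Z^a$, and require $0<M<\infty$. The notation $\mathbb E_*\langle\cdot\rangle$ means that the disorder is drawn with density $\mathcal Z^a/M$, and then samples $\sigma^1,\sigma^2,\dots$ are drawn independently with probabilities $\omega_\sigma/\mathcal Z$.

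Suppose the weights are multiplied by $e^{\lambda\sqrt t\,g(\sigma)}$, where $g$ is an independent centered Gaussian field with bounded covariance $C$. Gaussian integration by parts gives
$$\partial_t\ln M=\tfrac12\mathbb E_*\big\langle\lambda C(\sigma^1,\sigma^1)+(1-\lambda)C(\sigma^1,\sigma^2)\big\rangle.\tag{3}$$

We are interested in the exponents
$$e^{\gtrless}(h)=\lim_{n\to\infty}-\tfrac1n\ln\Pr\{G\gtrless e^{nh}\},\qquad 0<h<\ln|\mathcal X|.$$
The next lemma is standard (compare [CD13]) and holds for any side-information.

**Lemma 1.** *Write $\Lambda(\rho)=\lim\frac1n\ln\mathbb EG^\rho$.*

*(a) If $\Lambda$ exists and is differentiable on $(0,\infty)$, and $\Lambda(\rho)/\rho\to\ln|\mathcal X|$ as $\rho\to\infty$, then $e^>(h)=\sup_{\rho>0}[\rho h-\Lambda(\rho)]$.*

*(b) If $\Lambda$ exists and is differentiable on $(-1,0)$, then $e^<(h)=\sup_{-1<\rho<0}[\rho h-\Lambda(\rho)]$.*

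*Proof.* Markov's inequality gives the upper bounds on the probabilities. Under the law tilted by $G^\rho$, the variable $\frac1n\ln G$ converges in probability to $\Lambda'(\rho)$. So every neighborhood of $\Lambda'(\rho)$ has exponent at most $\rho\Lambda'(\rho)-\Lambda(\rho)$.

For (a), let $\rho$ decrease to $\inf\{\rho>0:\Lambda'(\rho)>h\}$. Then $\rho(\Lambda'(\rho)-h)\to0$, which gives the claim. For (b), argue symmetrically if $\Lambda'<h$ somewhere. Otherwise, since $\Pr\{G=i\}$ is nonincreasing in $i$, the exponent is at most
$$\rho\Lambda'-\Lambda+(\Lambda'-h)=\rho h-\Lambda+(1+\rho)(\Lambda'-h).$$
Let $\rho\to-1$. ∎

For an i.i.d. source with marginal $P_X$ of full support, define
$$\Lambda_s(\rho)=\ln\int\Big(\sum_x\big(P_X(x)\phi(y-\sqrt s x)\big)^\lambda\Big)^ady,\qquad e_s(h)=\sup_{\rho\ge0}[\rho h-\Lambda_s(\rho)].$$
Then $\Lambda_s'(0)=H_s:=H(X\mid\sqrt sX+Z)$. By Lemma 1(a), $e_s$ is the upper-tail exponent of $G_s$ for $h<\ln|\mathcal X|$. It is the dual form of the exponent in [GMT26, Theorem 2], for a Gaussian channel.

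### 2.3 Interpolation and universality

**Lemma 2.** *Let $f_0,\dots,f_J$ be $C^1$ functions on $[0,\infty)$ with $|f_j'|=O(n)$, and let $J=O(n)$ and $0<\delta=O(1/n)$. If $f_{j+1}\ge f_j+\delta f_j'-\eta$ for all $j<J$, then*
$$f_J(0)\ge f_0(J\delta)-J\eta-O(\sqrt n).$$

*Proof.* Let $\bar f_j(t)$ be the average of $f_j$ over $[t,t+n^{-1/2}]$. These functions satisfy the same inequalities, differ from the $f_j$ by $O(\sqrt n)$, and have $|\bar f_j''|=O(n^{3/2})$. Hence $\bar f_{j+1}(t)\ge\bar f_j(t+\delta)-\eta-O(n^{-1/2})$. Iterate. ∎

Let $b$ be a row of $B$. Following [KM11], we use Lindeberg's method of replacing its entries by Gaussian ones, one at a time. If $f$ has bounded third derivatives and $z^1,\dots,z^k\in[-2,2]^n$, this changes $\mathbb Ef(b\cdot z^1,\dots,b\cdot z^k)$ by $O(n^{-1/2})$.

**Lemma 3.** *Fix $\lambda>1$. For any nonnegative weights $P$, not all zero, on a finite subset of $[-1,1]^n$, replacing $A$ by a Gaussian matrix changes $\ln M$ by $O(\sqrt n)$.*

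*Proof.* Let $\langle\cdot\rangle_0$ be any probability average over $x$, and let $z=y-g(x)$. Then
$$\int\langle\phi(z)^\lambda\rangle_0^a\,dy\ge1,\qquad \int\langle\phi(z)^\lambda\rangle_0^{a-1}\big\langle(1+|z|)^4\phi(z)^\lambda\big\rangle_0\,dy\le C\big\langle(1+|g|)^{2\lambda}\big\rangle_0.\tag{4}$$
The first bound is Jensen's inequality. For the second, Jensen's inequality bounds the integrand by $\langle(1+|z|)^{4\lambda}\phi(z)^\lambda\rangle_0^a$, and $(1+|z|)^4\phi(z)\le C(1+|g|)^2(1+|y|)^{-2}$.

Fix all rows and outputs but one. The remaining row $b$ contributes the first integral in (4), with $g(x)=b\cdot x$. The third derivatives of this factor in each entry of $b$ are bounded by a constant times the second integral. All moments of $b\cdot x$ are bounded, so Lindeberg's replacement changes the expected factor by $O(n^{-1/2})$. The factor is at least $1$, so this is also a relative error. There are $m$ rows. ∎

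### 2.4 Nested norms and cascades

This subsection is needed only for the lower tail. Fix *levels* $1=\lambda_1<\dots<\lambda_k<\lambda_{k+1}=\lambda$. Given a function $U$ of independent variables $\xi_1,\dots,\xi_{k+1}$, its *nested norm* $[\![U]\!]$ is obtained by taking the $L^{\lambda_l}$ norm in $\xi_l$, for $l=k+1,\dots,1$ in turn.

Consider the rooted tree with leaves $\beta\in\mathbb N^{k-1}$, where the root has level $1$ and the leaves have level $k$. The children of each node of level $l-1$ carry the points of an independent Poisson process on $(0,\infty)$ with intensity $t^{-1-\lambda_l/\lambda}dt$. Let $w_\beta$ be the product of the points on the path to $\beta$, scaled by a constant so that $\mathbb E(\sum_\beta w_\beta)^a=1$.

Put independent copies of $\xi_l$ on the nodes of level $l$. For a positive function $U$ of $\xi_1,\dots,\xi_k$ with finite nested norm, let $U_\beta$ be its value along the path to $\beta$. We use the following known facts [Pan13, Chapters 2 and 4].

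**(C1)** $\mathbb E(\sum_\beta w_\beta U_\beta^\lambda)^a=[\![U]\!]$.

**(C2)** In the system with weights $w_\beta U_\beta^\lambda$, two samples share exactly $l$ levels with probability $(\lambda_{l+1}-\lambda_l)/(\lambda-1)$, for $1\le l\le k$.

Weighting independent copies of this tree by a Poisson process of intensity $t^{-1-a}dt$, and normalizing, gives the usual Ruelle cascade with parameters $\lambda_l/\lambda$, $1\le l\le k$. The third fact is a consequence of ultrametricity [Pan13, Theorems 2.13, 2.14 and 2.17].

**(C3)** Let $(R_{ij})$ be an exchangeable, positive semidefinite random array with unit diagonal and entries in $[0,1]$. Suppose that it satisfies the Ghirlanda–Guerra identities
$$K\,\mathbb E[fR_{1,K+1}^p]=\mathbb Ef\;\mathbb ER_{12}^p+\sum_{j=2}^K\mathbb E[fR_{1j}^p]\tag{5}$$
for all $K\ge2$, all integers $p\ge1$ and all continuous functions $f$ of $(R_{ij})_{i,j\le K}$. If finitely supported laws on $[0,1]$ converge to the law of $R_{12}$, then the overlap arrays of the Ruelle cascades with these overlap laws converge in law to $R$ off the diagonal.

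## 3 Tail exponents of guesswork

### 3.1 The upper tail

We compare linear and element-wise side-information in both directions. To bound the tail from below, we exchange one kind of observation for the other in small blocks, using a different moment order for each block and each posterior. To bound it from above, we show that a long list of plausible candidates is a small part of a larger cloud of candidates, and that element-wise observations cannot resolve this cloud. Each direction needs one preliminary comparison.

**Proposition 1** (Positive moments). *Let $G_{(j)}$ be the guesswork given the first $j\le m$ measurements. For every source, every $r\in(0,1]$, and $\rho$ in a bounded subset of $[0,\infty)$,*
$$\ln\mathbb EG_{(j)}^\rho\ge\ln\mathbb EG_{\gamma rj/m}^\rho-\rho jc(r)-O(\sqrt n).$$

*Proof.* Let $f_j(t)$ be $\ln M$ when the guesser has $j$ measurements and an element-wise observation with signal-to-noise ratio $t$. The latter contributes the likelihood ratio $e^{\sqrt t\,z\cdot x-t\|x\|^2/2}$, with $z$ standard Gaussian. By (3),
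$$f_j'(t)=-\tfrac12\rho\lambda\,v,\qquad v=\mathbb E_*\big\langle\|x-\langle x\rangle\|^2\big\rangle\in[0,n].\tag{6}$$

Add a row $b$, and put $\zeta=b\cdot(x-\langle x\rangle)$. Let $g$ be the $N(0,\tau)$ density, with $\tau=1+\lambda\gamma v/m$. Since $a\ge1$, Jensen's inequality gives
$$e^{f_{j+1}-f_j}=\mathbb E_*\mathbb E_b\int\langle\phi(y-\zeta)^\lambda\rangle^ady\ge\Big(\mathbb E_*\Big\langle\mathbb E_b\int\phi(y-\zeta)^\lambda g(y)^{1-\lambda}dy\Big\rangle\Big)^a.$$
At a cost of $O(n^{-1/2})$ we may take $\zeta\sim N(0,\nu)$, where $\nu=\gamma\|x-\langle x\rangle\|^2/m$. The inner expectation is then
$$\tau^{\lambda/2}\big(\lambda\tau+1-\lambda+\lambda(1-\lambda)\nu\big)^{-1/2}.$$
This is convex in $\nu$, and equals $\tau^{(\lambda-1)/2}$ at the mean $\nu=\gamma v/m$. By (1) and (6),
$$f_{j+1}-f_j\ge-\tfrac\rho2\ln\tau-O(n^{-1/2})\ge\tfrac{\gamma r}mf_j'-\rho c(r)-O(n^{-1/2}).$$
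Apply Lemma 2 and (2). ∎

**Proposition 2** (A single guess). *Fix a finite set $\mathcal U\subset[-1,1]$ and $r\in(0,1]$, and let $s=\gamma r$. Uniformly over $w:\mathcal U^n\to[0,\infty)$,*
$$\mathbb E\int\max_uw(u)\phi_m(y-Bu)\,dy\le e^{mc(r)+o(n)}\,W_s(w),$$
*where $W_s(w)=\int\max_uw(u)\phi_n(y-\sqrt su)\,dy$.*

*Proof.* The maximum and the $\ell^\lambda$ norm differ by a factor of at most $|\mathcal U|^{n/\lambda}$. By Lemma 3 with $\lambda$ arbitrarily large, we may assume that $A$ is Gaussian. Splitting into polynomially many types, we may also assume that all $u$ with $w(u)>0$ have the same norm $\varrho$.

Let $g,\mathbf g,\mathbf h$ be independent standard Gaussians of dimensions $1,m,n$. Gordon's inequality [Gor88] states that, for continuous $\psi$ and with $v$ ranging over unit vectors,
$$\min_u\max_v[v\cdot Au+\varrho g+\psi(u,v)]\quad\text{stochastically dominates}\quad\min_u\max_v[\varrho\,\mathbf g\cdot v+\mathbf h\cdot u+\psi(u,v)].$$
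Put $\theta=\sqrt{mr}$, so that $\theta B=\sqrt sA$. Choose $\sqrt s\,\psi=-\theta v\cdot y-\ln w(u)$, and apply the decreasing function $t\mapsto e^{-\sqrt st}$. This gives
$$e^{s\varrho^2/2}\,\mathbb E\max_uw(u)e^{-\theta\|y-Bu\|}\le\mathbb Ee^{-\|\theta y-\sqrt s\varrho\mathbf g\|}\;\mathbb E\max_uw(u)e^{-\sqrt s\,\mathbf h\cdot u}.$$
The last expectation equals $e^{s\varrho^2/2}W_s(w)$. Integrate over $y$ and use $\|z\|^2/2\ge\theta\|z\|-\theta^2/2$. The resulting coefficient of $W_s(w)$ is
$$(2\pi)^{-m/2}e^{\theta^2/2}\int e^{-\theta\|y\|}dy=\frac{e^{mr/2}\,m!}{(2mr)^{m/2}\,\Gamma(m/2+1)}=O(e^{mc(r)}),$$
by Stirling's formula. ∎

Define
$$T(L)=\Pr\{G>L\},\qquad T^*(L)=\sup_{0<r\le1}\Pr\{G_{\gamma r}>Le^{mc(r)}\}.$$

**Theorem 1** (Upper tail for arbitrary sources). *For every $\epsilon>0$ there is $n_0$ such that, for all $n\ge n_0$, all sources on $\mathcal X^n$ and all $L\ge1$,*
$$T^*(Le^{\epsilon n})\le e^{\epsilon n}T(L)+e^{-n/\epsilon},\tag{7}$$
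$$T(Le^{\epsilon n})\le e^{\epsilon n}T^*(L)+e^{-n/\epsilon}.\tag{8}$$

*Proof of (7).* Let $\psi$ be concave with $0\le\psi'\le K$ and $|\psi''|\le K$, and put $\Psi(t)=e^{n\psi(t/n)}$. We claim that, for every source, every $r\in(0,1]$ and every $j\le n^{3/4}$,
$$\mathbb E\Psi\big(\ln G_{\gamma rj/m}-jc(r)\big)\le e^{O(\sqrt n)}\,\mathbb E\Psi(\ln G_{(j)}).\tag{9}$$

First suppose that the nonzero probabilities of the source are within a factor $e$ of each other. Let $e^\ell$ be the size of its support, and let $\rho=\psi'(\ell/n)$. By concavity, the left side of (9) is at most
$$\Psi(\ell)e^{-\rho\ell-\rho jc(r)}\,\mathbb EG_{\gamma rj/m}^\rho.$$
Let $\Delta=\ell-\ln G_{(j)}\ge0$. The source has entropy at least $\ell-1$, and the $j$ measurements carry $O(j)$ nats. Letting the moment order tend to $0$ in (2) shows that $\mathbb E\ln G_{(j)}$ is within $O(\ln n)$ of the conditional entropy. Hence $\Delta$ has a median $D=O(n^{3/4})$. Taylor's theorem and the monotonicity of $e^{-\rho\Delta}$ give
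$$\mathbb E\Psi(\ln G_{(j)})\ge\Psi(\ell)e^{-KD^2/2n}\,\mathbb E[e^{-\rho\Delta};\Delta\le D]\ge\tfrac12\Psi(\ell)e^{-KD^2/2n-\rho\ell}\,\mathbb EG_{(j)}^\rho.$$
Proposition 1 now proves (9) in this case.

For a general source, reveal $\lfloor-\ln P(\mathbf X)\rfloor$, capped at $\lceil(K+2)n\ln|\mathcal X|\rceil$. This can only decrease the right side of (9). It decreases the left side by at most a polynomial factor, because the $O(n)$ conditional lists can be interleaved. The capped value has probability at most $|\mathcal X|^{-(K+1)n}$, while $\Psi$ varies by a factor of at most $|\mathcal X|^{Kn}$ over the relevant range. So that value contributes at most half of the new left side. Every other value leads to the case already treated. This proves (9).

Now divide the measurements into $O(n^{1/4})$ blocks of sizes $j\le n^{3/4}$. An element-wise observation with signal-to-noise ratio $\gamma r$ is equivalent to independent ones with ratios $\gamma rj/m$, one for each block. Replace these by the blocks of measurements, one at a time. At each step, condition on all the other observations and apply (9) to the posterior and a translate of $\psi$. We obtain
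$$\mathbb E\Psi\big(\ln G_{\gamma r}-mc(r)\big)\le e^{O(n^{3/4})}\,\mathbb E\Psi(\ln G).$$
With $h=\frac1n\ln L$, choose $\psi$ to vanish on $[h+\epsilon,\infty)$ and to satisfy $\psi(h)\le-1/\epsilon-\epsilon$. This is possible with $K$ depending only on $\epsilon$, and gives (7). ∎

*Proof of (8).* For a nonnegative family $f$, let $\operatorname{tail}_Lf$ be the sum of all but its $\lfloor L\rfloor$ largest entries. Put $\delta=\epsilon/10$ and $L'=Le^{5\delta n}$. Choose $v_0>0$ so that every point of $\mathcal X^n$ has at most $e^{\delta n}$ points of $\mathcal X^n$ within squared distance $2v_0n$. We take an integer $k$ large in terms of these constants, and then take $n$ large.

*Step 1: Level sets.* Let $\mathcal C_\ell=\{x:e^{-\ell-1}<P(x)\le e^{-\ell}\}$. The first $O(n)$ of these sets cover all but $e^{-2n/\epsilon}$ of the probability. The guesser can begin with the $\lfloor L'\rfloor$ candidates of largest likelihood in each of them. It therefore suffices to show, for each $\mathcal C=\mathcal C_\ell$, that
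$$e^{-\ell}\,\mathbb E\int\operatorname{tail}_{L'}\big(\phi_m(y-Bx)\big)_{x\in\mathcal C}\,dy\le e^{7\delta n}T^*(L)+O(e^{-2n/\epsilon}).\tag{10}$$

*Step 2: Simplices.* Let $V$ range over the finitely many numbers $v_0n(1+k^{-2})^i\le2n$, $i\ge0$. Call $(x^1,\dots,x^k)\in\mathcal C^k$ a *$V$-simplex* if all its pairwise squared distances lie in $[2V,2V(1+k^{-2}))$. Let $u$ be its barycenter and $\Gamma$ the Gram matrix of the vectors $x^i-u$. If $\Pi$ is the projection orthogonal to the all-ones vector, then $\Gamma=-\frac12\Pi(\|x^i-x^j\|^2)_{ij}\Pi$. Hence
$$(1-\tfrac1k)V\Pi\preceq\Gamma\preceq(1+\tfrac1k)V\Pi,\qquad\|x^i-u\|^2\le V.\tag{11}$$
Let $N(u,V)^k$ be the number of $V$-simplices with barycenter $u$.

Given $B$, assign to a simplex the smallest $r\in\{1/k,2/k,\dots,1\}$ such that
$$\sum_i\|B(x^i-u)\|^2\le r(k-2)\gamma V,$$
or $r=1$ if there is none. Call $(u,V,r)$ its *label*.

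Put $\theta=m(1/r-1)/(2\gamma V(1-1/k))$, which is bounded. By (11) and Lindeberg's replacement, each row satisfies
$$\mathbb E\exp\Big(-\theta\sum_i(b\cdot(x^i-u))^2\Big)\le r^{(k-1)/2}+O(n^{-1/2}).$$
By Chernoff's bound, a given simplex is assigned $r$ with probability at most $e^{-(k-1)mc(r)+O(\sqrt n)}$. For $r=1$ this bound is trivial.

There are $O((k+1)^{|\mathcal X|n})\le e^{k\delta n/4}$ labels, and $c(r)\le\frac12\ln k$. By Markov's inequality, outside an event of probability $e^{-k\delta n/2}\le e^{-2n/\epsilon}$, every label is carried by at most
$$N(u,V)^k\,e^{-kmc(r)+k\delta n}\tag{12}$$
simplices. The exceptional event contributes $O(e^{-2n/\epsilon})$ to (10), so we assume (12) from now on.

*Step 3: A long list lies in a large cloud.* Fix $(B,y)$ for which the tail in (10) is nonzero. Sorting its terms and using $\sum_{i\le|\mathcal C|}1/i=O(n)$, we find $S\subset\mathcal C$ with $|S|>L'$ such that the tail is at most
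$$O(n)\,|S|\min_{x\in S}\phi_m(y-Bx).$$

Draw a large constant number of independent uniform points from $S$. With probability at least $\frac12$, all their pairwise squared distances are at least $2v_0n$. Color each pair by its value of $V$. By Ramsey's theorem, some $k$ of the points then form a simplex. Thus a constant fraction of $S^k$ consists of simplices, and at least $|S|^ke^{-k\delta n}$ of them share a label $(u,V,r)$. By (12),
$$|S|\le N(u,V)\,e^{-mc(r)+2\delta n}.$$
Taking the geometric mean over one of these simplices gives
$$\min_{x\in S}\phi_m(y-Bx)\le\phi_m(y-Bu)\,e^{-\frac1{2k}\sum_i\|B(x^i-u)\|^2}\le\phi_m(y-Bu)\,e^{-\gamma rV/2+\delta n}.$$

Define the nonrandom weights
$$w_{V,r}(u)=N(u,V)\,e^{-\gamma rV/2}\,\mathbf 1\{N(u,V)\ge Le^{mc(r)+3\delta n}\}.$$
We have bounded the tail by
$$O(n)e^{3\delta n}\sum_{V,r}e^{-mc(r)}\max_uw_{V,r}(u)\phi_m(y-Bu).$$
The coordinates of the barycenters lie in a fixed finite set. By Proposition 2, the expected integral of this bound is at most $e^{4\delta n}\max_{V,r}W_{\gamma r}(w_{V,r})$.

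*Step 4: Element-wise observations do not resolve the cloud.* Fix $V$ and $r$, and write $w=w_{V,r}$ and $s=\gamma r$. Choose $R\ge2\sqrt\gamma$, independently of $k$, so that $\int_{\|y\|>R\sqrt n}\phi_n(y/2)\,dy\le\frac12$. Since $W_s(w)\ge\max w$, the region $\|y\|\le R\sqrt n$ carries at least half of $W_s(w)$.

Take $y$ in this region and $u$ with $w(u)>0$, and put $z=y-\sqrt su$. By (11), every $V$-simplex with barycenter $u$ satisfies
$$\sum_is\,(z\cdot(x^i-u))^2\le16\gamma R^2n^2.$$
Therefore all but at most $k_0=\lceil16\gamma R^2/\delta^2\rceil$ of its vertices lie in
$$\mathcal D=\{x\in\mathcal C:\phi_n(y-\sqrt sx)\ge\phi_n(z)e^{-sV/2-\delta n}\}.$$
Counting simplices gives $N(u,V)^k\le2^k|\mathcal X|^{nk_0}|\mathcal D|^k$. For large $k$, this implies
$$|\mathcal D|\ge N(u,V)e^{-\delta n}\ge2Le^{mc(r)}.$$
Consequently,
$$\operatorname{tail}_{Le^{mc(r)}}\big(\phi_n(y-\sqrt sx)\big)_{x\in\mathcal C}\ge\tfrac12e^{-2\delta n}w(u)\phi_n(y-\sqrt su).$$
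Maximize over $u$ and integrate over $y$. Since $P\ge e^{-\ell-1}$ on $\mathcal C$, we get $W_s(w)\le4e^{2\delta n+\ell+1}T^*(L)$. Together with Step 3, this proves (10). ∎

For i.i.d. sources, let
$$h^*=\max_{0<r\le1}[H_{\gamma r}-\alpha c(r)],$$
which is the Tanaka–Guo–Verdú conditional entropy.

**Theorem 2** (Upper-tail exponent). *For an i.i.d. source with full support and $0<h<\ln|\mathcal X|$,*
$$e^>(h)=\min_{0<r\le1}e_{\gamma r}\big(h+\alpha c(r)\big).$$
*This is positive exactly when $h>h^*$.*

*Proof.* By (6) with $n=1$, the function $e_s(h)$ is $\frac12$-Lipschitz in $s$ where it is finite. In $h$ it is convex, nondecreasing and lower semicontinuous. It is finite below $\ln|\mathcal X|$ and infinite above. Hence the minimum, which we call $E(h)$, is attained and is left-continuous in $h$.

Markov's inequality gives $T^*(e^{n(h-\epsilon)})\le e^{-nE(h-2\epsilon)}$ for large $n$. By (8) and left-continuity, the exponent is at least $E(h)$.

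Conversely, fix $\eta>0$. After increasing a minimizer slightly if necessary, we have $h+\alpha c(r)<\ln|\mathcal X|$ and $e_{\gamma r}(h+\alpha c(r))\le E(h)+\eta$. Lemma 1(a) for $G_{\gamma r}$, together with (7), shows that the exponent is at most $E(h)+\eta$. Finally, $e_s(h)>0$ exactly when $h>H_s$. ∎

**Proposition 3** (Non-convexity). *For uniform i.i.d. symbols on $\{-1,1\}$, the exponent $e^>$ is not convex if $\alpha$ is small enough and $\gamma$ is large enough in terms of $\alpha$.*

*Proof.* Splitting the integral at $y=\sqrt s/2$ gives
$$e^{\Lambda_s(\rho)}=\int_0^\infty\phi(y-\sqrt s)\big(1+e^{-2\lambda\sqrt sy}\big)^ady\le2^ae^{-s/8}+\exp(ae^{-\lambda s}).$$
For $h\le2^{-7}$, the choice $a=s/\ln(2/h)$ yields
$$e_s(h)\ge s\,g(h)-1,\qquad g(h)=\frac h{2\ln(2/h)}.$$
If this choice has $a<1$, the bound is trivial. By the Lipschitz property, we also have $e_s(h)\le s/2$ for $h\le\ln2$.

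Let $h_1=2^{-3/\alpha}$ and $h_2=\frac12\ln2$. In Theorem 2, only $r\ge r_0=e^{-1}2^{-2/\alpha}$ can give a finite value. Treating $r\ge\frac12$ and $r<\frac12$ separately, we get, for small $\alpha$,
$$e^>(h_1)\ge\gamma\min\{\tfrac12g(h_1),\,r_0g(\alpha c(\tfrac12))\}-1=\tfrac\gamma2g(h_1)-1.$$
The choice $r=2^{-1/\alpha}$ gives $e^>(h_2)\le\frac\gamma22^{-1/\alpha}$. So, for small $\alpha$ and then large $\gamma$,
$$\frac{e^>(h_1)}{h_1}\ge\frac\gamma{4\ln(2/h_1)}-\frac1{h_1}>\frac{\gamma\,2^{-1/\alpha}}{\ln2}\ge\frac{e^>(h_2)}{h_2}.$$
This is impossible for a convex function that vanishes near $0$. ∎

**Remark 1.** With element-wise side-information, Markov's inequality applied to the best moment gives the exact upper-tail exponent. Here it need not, since that bound is always convex in $h$. By Lemma 1(a), the example has no differentiable scaled cumulant generating function on $(0,\infty)$.

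### 3.2 The lower tail

Fix $\rho\in(-1,0)$, so that $\lambda>1$. By Lemma 3, we may assume that the rows are Gaussian. The effect of a new measurement then depends only on the distances between samples. We compute this effect for cascades, and show that after a small perturbation only cascades need to be considered.

In each system below, a configuration $\sigma$ carries a vector $x\in\mathcal X^n$. Let the entries of a row have variance $\kappa=O(1/n)$, and put $V(x,x')=\kappa\|x-x'\|^2/2\le\bar V$. The *array* $\pi$ of the system is the law of $V_{ij}=V(x^i,x^j)$ under $\mathbb E_*\langle\cdot\rangle$. It belongs to the weakly compact set $\mathcal A$ of laws of exchangeable arrays of squared Hilbert-space distances bounded by $\bar V$.

Given such an array, let $g_1=0,g_2,g_3,\dots$ be centered Gaussian vectors in $\mathbb R^J$, with independent coordinates in which $g_i-g_j$ has variance $2V_{ij}$. For a finite positive combination $\psi$ of translates of $\phi_J^\lambda$, define
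$$F_\psi(\pi)=\lim_{K\to\infty}\mathbb E\int\Big(\frac1K\sum_{i=1}^K\psi(y-g_i)\Big)^ady.$$
By exchangeability, the averages are Cauchy in $L^2$ at rate $K^{-1/2}$, with a coefficient that has Gaussian decay in $y$ uniformly over $\mathcal A$. Since $|s^a-t^a|\le|s-t|^a$, the limit is uniform, and $F_\psi$ is continuous on $\mathcal A$. Adding $J$ measurements to a system multiplies $M$ by $F_{\phi_J^\lambda}(\pi)\ge1$.

A *cascade array* is specified by levels as in Section 2.4, together with numbers $\nu_2,\dots,\nu_k>0$ and $\nu_{k+1}\ge0$. We sample from the system $(w_\beta)$, and set $V_{ij}=\sum_{l'>l}\nu_{l'}$ if the samples $i\ne j$ share exactly $l$ levels.

**Proposition 4** (Measurements on a cascade). *For a cascade array, put $r_0=0$ and $1/r_l=1+\sum_{l'>l}\lambda_{l'}\nu_{l'}$ for $1\le l\le k+1$. Let $\xi=\sum_{l\le k+1}\xi_l$, with independent $\xi_l\sim N\big(0,\frac{r_l-r_{l-1}}{\lambda_l}I_J\big)$. If $\psi=(\phi_JU)^\lambda$, then*
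$$F_\psi=e^{J\mathcal H}\,[\![U(\xi)]\!],\qquad\mathcal H=-\frac12\sum_{l=1}^k\Big(\frac1{\lambda_l}-\frac1{\lambda_{l+1}}\Big)\ln r_l.$$

*Proof.* Up to a common shift, $g_i$ is a sum of vectors $\eta_l\sim N(0,\nu_lI_J)$. Those with $l\le k$ lie on the path of sample $i$, and $\eta_{k+1}$ is independent for each sample. By (C1), $F_\psi$ is obtained from $(\phi_JU)(y-\eta_2-\dots-\eta_{k+1})$ by taking $L^{\lambda_l}$ norms in $\eta_l$ for $l=k+1,\dots,2$, and then integrating over $y$.

Since $1/r_{l-1}=1/r_l+\lambda_l\nu_l$, completing the square gives, for any $U\ge0$,
$$\Big\|e^{-r_l\|z-\eta_l\|^2/2}\,U\big(r_l(z-\eta_l)\big)\Big\|_{\lambda_l}=\Big(\frac{r_{l-1}}{r_l}\Big)^{J/2\lambda_l}e^{-r_{l-1}\|z\|^2/2}\,\big\|U(r_{l-1}z+\xi_l)\big\|_{\lambda_l}.$$
Apply this for $l=k+1,\dots,2$. The final integral over $y$ gives $r_1^{-J/2}$ times the expectation over $\xi_1$. The constants multiply to $e^{J\mathcal H}$. ∎

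Let $h_1,h_2,\dots$ be independent centered Gaussian fields on $\mathcal X^n$, where $h_p$ has covariance $e^{-pV(x,x')}$. To *perturb* a system, add these fields to the disorder and multiply the weights by
$$\exp\sum_{p\ge1}\theta_ph_p(x),\qquad\theta_p=u_p2^{-p}n^{1/4}.$$
Write $M_u$ and $\pi_u$ for the resulting moment and array, and $\mathbb E_u$ for the average over independent $u_p$ uniform on $[1,2]$. By (3), $\ln M_u=\ln M+O(\sqrt n)$.

**Proposition 5** (Reduction to cascades). *Let $\Theta$ be continuous on $\mathcal A$, with $\Theta\le0$ on cascade arrays. Then $\mathbb E_u\Theta(\pi_u)\le o(1)$, uniformly over systems.*

*Proof.* This adapts the usual perturbation argument [Pan13, Chapter 3]. By (3), $0\le\partial_{\theta_p}\ln M_u\le\theta_p$. Direct differentiation gives $\partial_{\theta_p}^2\ln M_u\ge a^2s_p$, where $s_p$ is the variance of $h_p(x^1)$ under $\mathbb E_*\langle\cdot\rangle$. Integrating over $u_p$ gives $\mathbb E_us_p\le2/a^2$.

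Suppose the claim fails. Since $\Theta$ is bounded, there is then a sequence of systems and values of $u$, with $n\to\infty$, for which $\Theta(\pi_u)\ge\epsilon>0$ and $\sum_p2^{-p}s_p=O(1)$.

Form a Poisson process of pairs $(t,\text{disorder})$, whose intensity is $t^{-1-a}dt$ times the measure of the disorder. Each point gives a copy of the perturbed system, with its weights multiplied by $t$. Sample from the union of these copies. By the Poisson mapping theorem, the total weights $t\mathcal Z$ of the copies have intensity proportional to $t^{-1-a}dt$, and their disorders are independent marks with density $\mathcal Z^a/M_u$. This has three consequences:

- Two samples fall in different copies with probability $a$.
- Given that $K$ samples fall in the same copy, their distances have law $\pi_u$.
- The field $h_p$ at one sample has variance $s_p$.

Let $R_{ij}=e^{-V_{ij}}$ for samples in the same copy, and $R_{ij}=0$ otherwise. On the union, $h_p$ has covariance $R^p$. By Gaussian integration by parts, the covariance of $f$ with $h_p$ at the first sample is $\theta_p$ times the difference between the two sides of (5). This difference is therefore at most $\|f\|_\infty\sqrt{s_p}/\theta_p$, which tends to $0$.

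Pass to a subsequence on which $R$ converges in law. The limit satisfies (5), and its $R_{12}$ has mass $a$ at $0$ and the rest in $[e^{-\bar V},1]$. Apply (C3) with finitely supported laws of this same form. For each $K$, the event that $R_{ij}>0$ for all $i,j\le K$ is open and closed, and has a fixed positive probability. Conditioning on these events shows that $\pi_u$ converges to a limit of cascade arrays. This contradicts $\Theta(\pi_u)\ge\epsilon$. ∎

We can now state the formula. Let $\mu$ be a probability measure with finitely many atoms $0<r_1<\dots<r_k\le1$, and put $r_0=0$ and $r_{k+1}=1$. Define levels and independent scalar variables by
$$\frac1{\lambda_l}=1+\rho\,\mu\big((0,r_{l-1}]\big),\qquad\xi_l\sim N\Big(0,\frac{r_l-r_{l-1}}{\lambda_l}\Big),\qquad1\le l\le k+1.$$
With $\xi=\sum_l\xi_l$, let
$$\Phi_\mu(\rho)=\ln\Big[\!\!\Big[\Big(\sum_x\big(P_X(x)\,e^{\sqrt\gamma x\xi-\gamma x^2/2}\big)^\lambda\Big)^a\Big]\!\!\Big].$$
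Taking the innermost norm removes $\xi_{k+1}$ and replaces $\gamma x^2$ by $\gamma r_kx^2$. In particular, a single atom at $r$ gives $\Phi_\mu=\Lambda_{\gamma r}$.

**Theorem 3** (Lower-tail exponent). *For an i.i.d. source with full support and $-1<\rho<0$,*
$$\lim_{n\to\infty}\frac1n\ln\mathbb EG^\rho=\Lambda(\rho):=\inf_\mu\Big[\Phi_\mu(\rho)+\alpha|\rho|\int c\,d\mu\Big].\tag{13}$$
*The function $\Lambda$ is differentiable on $(-1,0)$, and for $0<h<\ln|\mathcal X|$,*
$$e^<(h)=\sup_{-1<\rho<0}[\rho h-\Lambda(\rho)].$$
*This is positive exactly when $h<h^*$.*

*Proof. Step 1: The upper bound in (13).* Fix $\mu$, and let $\kappa=\gamma/m$. Since $a<1$ and there are polynomially many types, it suffices to bound $M$ with $x$ restricted to one type class. Then $\|x\|$ is constant.

Use the tree with the levels of $\mu$. Let $\xi_\beta\in\mathbb R^n$ be the sum of the variables of levels $1,\dots,k$ on the path to $\beta$, taken independently in each coordinate. Consider the system with weights
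$$\omega_{\beta,x}=w_\beta\Big(P(x)\,e^{\sqrt t\,\xi_\beta\cdot x-tr_k\|x\|^2/2}\prod_{i\le j}\phi(y_i-b_i\cdot x)\Big)^\lambda.$$
Perturb it, and put $f_j(t)=\mathbb E_u\ln M_u$. Up to $O(\sqrt n)$, the value $f_m(0)$ is the logarithm of the moment we wish to bound. By (C1), and because nested norms factor over independent coordinates, $f_0(\gamma)\le n\Phi_\mu(\rho)+O(\sqrt n)$.

Let $p_l=\sum_{i\le l}(r_i-r_{i-1})/\lambda_i$, and let $\ell$ be the number of levels shared by two samples. By (C2) and summation by parts,
$$\lambda p_k-(\lambda-1)\mathbb E_*\langle p_\ell\rangle=r_k.$$
So the terms in $\|x\|^2$ cancel when we apply (3), and
$$\kappa f_j'(t)=\frac{\lambda-1}2\,\mathbb E_u\mathbb E_*\langle p_\ell V_{12}\rangle.$$

For $\tau\in[\lambda_l,\lambda_{l+1})$, write $p(\tau)=p_l$ and $r(\tau)=r_l$. Let $v_\pi$ be the nonincreasing function on $[1,\lambda]$ that has the law of $V_{12}$ under the uniform measure. By (C2), the nondecreasing function $p$ has the law of $p_\ell$. The rearrangement inequality gives
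$$\kappa f_j'(t)\ge\frac12\,\mathbb E_u\int_1^\lambda p\,v_{\pi_u}\,d\tau.\tag{14}$$

Now let $\pi$ be any cascade array, with its own levels, and put $\chi(\tau)=\tau v_\pi(\tau)+\int_\tau^\lambda v_\pi$. On the $l$-th interval of that cascade, $\chi$ equals the sum $\sum_{l'>l}\lambda_{l'}\nu_{l'}$ in Proposition 4. Hence, by (1),
$$\ln F_{\phi^\lambda}(\pi)=\frac12\int_1^\lambda\ln(1+\chi)\frac{d\tau}{\tau^2}\le\int_1^\lambda\Big(c(r)+\frac{r\chi}2\Big)\frac{d\tau}{\tau^2}=|\rho|\int c\,d\mu+\frac12\int_1^\lambda p\,v_\pi\,d\tau.$$
The last step uses Fubini's theorem and the identity $p(\tau)=r(\tau)/\tau+\int_1^\tau r(s)s^{-2}ds$.

The first and last expressions are continuous in $\pi$. By Proposition 5 and (14),
$$f_{j+1}\le f_j+\kappa f_j'+|\rho|\int c\,d\mu+o(1),$$
uniformly in $j$ and $t$. Lemma 2, applied to the functions $-f_j$, gives the upper bound.

*Step 2: A regularity estimate.* Give row $i$ a Gaussian field $g_i(x)$ with covariance $\kappa\,x\cdot x'+t_iC(x,x')$, where $C$ is a bounded covariance and $t_i\in[0,1]$. Put $z_i=y_i-g_i(x)$. By Gaussian integration by parts, $\partial_iM$ and $\partial_i\partial_jM$ are bounded in absolute value by a constant times
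$$M\,\mathbb E_*\langle1+z_i^4+z_j^4\rangle.$$
This average is bounded, by (4) applied to each of the two rows. So $\ln M$ has bounded first and second partial derivatives in the $t_i$, with or without the perturbation.

Since $\ln M$ is symmetric in the $t_i$, it follows that $|\partial_i\ln M-\partial_j\ln M|=O(|t_i-t_j|)$. Suppose we start with equal $t_i$ that sum to $1$, and move along a segment to the point where $J$ of them equal $1/J$ and the rest vanish. The sum is constant along the segment, so $\ln M$ changes by $O(1/J)$.

*Step 3: The lower bound in (13).* Adding one row or one source symbol changes $\ln M$ by $O(1)$. Together with the first-derivative bound in Step 2, this shows that changing $m$ by $\epsilon n$ changes $\ln M$ by $O(\epsilon n)$. The right side of (13) is concave in $\alpha$, and hence continuous. We may therefore assume that $\alpha=d/q$ is rational, with $n=qN$ and $m=dN$.

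Let $L_N=\mathbb E_u\ln M_u$ at size $N$. It suffices to prove that $\liminf(L_{N+1}-L_N)\ge q\Lambda(\rho)$.

Fix $J$ and put $\kappa=\gamma/(m+d)$. The *base system* has $n$ symbols and $m-J$ rows with entry variance $\kappa$. Let $\pi_u$ be its perturbed array. We may use its perturbation in both $L_N$ and $L_{N+1}$, since the covariances differ by $O(n^{-1/2})$.

At size $N$, each row has covariance $\kappa\,x\cdot x'+\frac1m\,d\kappa\,x\cdot x'$. At size $N+1$, with new symbols $x_0\in\mathcal X^q$, each row has covariance $\kappa\,x\cdot x'+\frac1{m+d}\,\gamma\,x_0\cdot x_0'$. In both cases, use Step 2 to move the second term onto $J$ rows outside the base system. We obtain
$$L_{N+1}-L_N=\mathbb E_u\Theta_J(\pi_u)+O(1/J)+o(1),\qquad\Theta_J(\pi)=\ln\mathbb E_DF_{\psi_D}(\pi)-\ln F_{\phi_J^\lambda}(\pi').\tag{15}$$
Here $\pi'$ is $\pi$ with all entries multiplied by $1+d/J$, and $D$ is a $J\times q$ matrix of i.i.d. $N(0,\gamma/J)$ entries. For $(z,z')\in\mathbb R^J\times\mathbb R^d$,
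$$\psi_D(z,z')=\big(\phi_{J+d}(z,z')\,U_D(z)\big)^\lambda,\qquad U_D(z)=\Big(\sum_{x_0}\big(P(x_0)\,e^{Dx_0\cdot z-\|Dx_0\|^2/2}\big)^\lambda\Big)^a.$$
The functional $F_{\psi_D}$ lies between $|\mathcal X|^{-q}$ and $F_{\phi_{J+d}^\lambda}$. So $\Theta_J$ is continuous, by dominated convergence.

Let $\pi$ be a cascade array, and let $\mu$ give mass $(1/\lambda_l-1/\lambda_{l+1})/|\rho|$ to each $r_l$, $l\le k$, of Proposition 4. Then $\mathcal H=-\frac{|\rho|}2\int\ln r\,d\mu$, and
$$\ln F_{\phi_J^\lambda}(\pi')=\frac{J|\rho|}2\int\ln\Big(\frac1r+\frac dJ\cdot\frac{1-r}r\Big)d\mu\le J\mathcal H+\frac{d|\rho|}2\int(1-r)\,d\mu.$$
Proposition 4 also gives $F_{\psi_D}(\pi)=e^{(J+d)\mathcal H}[\![U_D(\xi)]\!]$. Therefore
$$\Theta_J(\pi)\ge d|\rho|\int c\,d\mu+\ln\mathbb E_D[\![U_D(\xi)]\!].$$

The nested norm is unchanged if $D$ is replaced by the $q\times q$ matrix $(D^{\mathsf T}D)^{1/2}$, which tends in probability to $\sqrt\gamma I_q$ as $J\to\infty$. At that limit, the nested norm equals $e^{q\Phi_\mu(\rho)}\ge|\mathcal X|^{-q}$. It is continuous there uniformly in $\mu$, because $[\![\cdot]\!]$ is a norm bounded by the $L^\lambda$ norm, and the coordinates of $\xi$ have variance at most $1$.

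Thus $\Theta_J\ge q\Lambda(\rho)-\epsilon_J$ on all cascade arrays, where $\epsilon_J\to0$. Apply Proposition 5 to $q\Lambda(\rho)-\epsilon_J-\Theta_J$, substitute in (15), and let $J\to\infty$. With (2), this proves (13).

*Step 4: Differentiability.* Let $\mu(r)=\mu((0,r])$. By the Cole–Hopf transformation on each interval $[r_{l-1},r_l]$, we have $\Phi_\mu(\rho)=\varphi(0,0)$, where
$$\varphi_r+\tfrac12\big((1+\rho\mu(r))\varphi_{yy}+\varphi_y^2\big)=0,\qquad\varphi(1,y)=a\ln\sum_x\big(P_X(x)e^{\sqrt\gamma xy-\gamma x^2/2}\big)^\lambda.$$
All bounds below are uniform in $\mu$ and in $\rho$ on compact subsets of $(-1,0]$.

By (C1), $e^{\varphi(r,y)}$ has the form $\mathbb E(\sum_{\beta,x}\omega_{\beta,x}e^{\lambda\sqrt\gamma xy})^a$, with weights that do not depend on $y$. Since $|x|\le1$, each $y$-derivative of $\varphi$ of positive order is bounded.

Use dots for derivatives in $\rho$, and put $\mathcal L=\partial_r+\frac12(1+\rho\mu(r))\partial_y^2+\varphi_y\partial_y$. Then
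$$\mathcal L\dot\varphi=-\tfrac12\mu(r)\varphi_{yy},\qquad\mathcal L\ddot\varphi=-\mu(r)\dot\varphi_{yy}-\dot\varphi_y^2.$$
Let $Q_y$ be the distribution on $\mathcal X$ proportional to the summands in $\varphi(1,y)$. The terminal values are $\dot\varphi=H(Q_y)$ and $\ddot\varphi=\lambda\operatorname{Var}_{Q_y}(\ln Q_y)$. Both are bounded, as are the first two $y$-derivatives of $H(Q_y)$.

Differentiating the first equation once and twice in $y$ gives linear equations for $\dot\varphi_y$ and $\dot\varphi_{yy}$ with bounded coefficients. The Feynman–Kac formula then bounds $\dot\varphi_y$, $\dot\varphi_{yy}$ and $\ddot\varphi$ in turn. Hence $|\Phi_\mu''|\le C$.

It follows that $\Lambda(\rho)-C\rho^2/2$ is locally concave, as an infimum of concave functions. Also, $\Lambda$ is convex, as a limit of cumulant generating functions. So $\Lambda$ is differentiable, and Lemma 1(b) gives the exponent.

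Finally, at $\rho=0$ we have $\Phi_\mu=0$, and $\varphi$ and $\mathcal L$ do not depend on $\mu$. The equation for $\dot\varphi$ then shows that $\Phi_\mu'(0)$ is affine in $\mu$, so it equals $\int H_{\gamma r}\,d\mu$. Thus $\Lambda(\rho)=\rho h^*+O(\rho^2)$. By convexity, $e^<(h)>0$ exactly when $h<h^*$. ∎

**Remark 2.** Step 1 uses independence of the symbols only to factor the nested norm. With a single atom, it shows that for *every* source, and for fixed $\rho\in(-1,0)$ and $r\in(0,1]$,
$$\Pr\{G\le L\}\le L^{|\rho|}\,\mathbb EG^\rho\le e^{o(n)}\big(Le^{mc(r)}\big)^{|\rho|}\,\mathbb EG_{\gamma r}^\rho.$$

## 4 Application to password guessing

Suppose that a device stores a password $\mathbf X\in\{-1,1\}^n$ and combines it with $m\sim\alpha n$ public, uniformly random words. For each word $\mathbf t$, an attacker measures the Hamming distance $(n-\mathbf t\cdot\mathbf X)/2$ in independent Gaussian noise of variance $m/(4\gamma)$. This is our model with uniform $\pm1$ entries. Theorem 1 gives the probability that a given search budget is too small, and Remark 2 bounds the probability of an early success. Neither needs an assumption on how the password was chosen.

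For a uniform password, Theorem 3 gives the exact exponent of early success. Any choice of $\mu$ gives a bound in the defender's favor. A single atom with $\rho\to-1$ yields
$$e^<(h)\ge\max_{0<r\le1}\big[-\ln\Pr\{Z<\sqrt{\gamma r}\}-\alpha c(r)\big]-h,\qquad Z\sim N(0,1).$$
For example, take $\alpha=1/4$ and $\gamma=1$, so that the noise has half the standard deviation of the Hamming distance. The choice $r=0.16$ shows that an attacker with subexponentially many attempts succeeds with probability at most $e^{-0.298n+o(n)}$. An element-wise leak with the same signal-to-noise ratio has exponent about $0.173$.

## 5 Conclusion

With random linear side-information in Gaussian noise, the upper tail of guesswork reduces to the element-wise problem for every finite-alphabet source. For i.i.d. sources, both tail exponents are determined. They vanish together at the Tanaka–Guo–Verdú entropy, and the lower one is always convex while the upper one need not be. For dependent sources, we have only bounded the lower tail. We have also not determined when a single atom is optimal in (13), or whether the exponents change when a typical matrix is held fixed.
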